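# Checkpoint-Aware Multi-Fidelity Architecture Evaluation: When the Costs of Bias and Noise Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing neural architectures requires training long enough to remove bias and repeating often enough to remove noise. Lemma and Detective [1] state that these two costs add. With independent queries they multiply, so that bound fails as stated. We determine the cost when the evaluator also reads the checkpoints that each training run produces.

Let $\Delta$ be an arm's gap, $F$ the fidelity that brings its bias below $\Delta$, and $\Gamma$ a weighted sum of the standard deviations of its checkpoint increments. One algorithm pays order $F/\Delta+\Gamma^2/\Delta^2$ per arm without knowing these deviations, and $F+\Gamma^2/\Delta^2$ when it is given bounds on them. The confidence factor is $\ln(1/\delta)$ plus an iterated logarithm and does not depend on the number of arms. Lower bounds against all adaptive algorithms show that every term is needed. They also identify exactly when the additive rate of [1] is attainable for polynomially decaying increments. Finally, when no bias envelope is available, we characterize the cost of each individual instance, up to a universal constant as $\delta\to0$.

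**Table of Contents**

1. Introduction and Motivation
2. Related Work
3. Problem Setup and Preliminaries
4. Why Independent Queries and Fixed Checkpoints Fail
5. TRACE: Telescoped Runs with Adaptive Cost-Aware Elimination
6. Main Upper Bounds and Near-Minimax Optimality
7. Instantiation Without a Bias Envelope
8. Discussion, Limitations, and Extensions
9. Conclusion

## 1 Introduction and Motivation

A briefly trained network scores below its converged accuracy, and its score varies with the seed. Lemma and Detective [1] model this as best-arm identification. Evaluating architecture $x$ at fidelity $f$ costs $\kappa_xf$, with one-sided bias at most $g_xf^{-\alpha}$ and $\sigma^2$-sub-Gaussian noise. Their main result states that their algorithm, CASH, has near-optimal expected cost

$$\tilde O\Big(\sum_{x\ne x^*}\kappa_x\big[(g_x/\Delta_x)^{1/\alpha}+\sigma^2/\Delta_x^2\big]\Big).\tag{1}$$

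The derivation bounds the fidelity of each evaluation and the number of evaluations, and then adds the two. Each repetition, however, is charged at the full fidelity.

The goal behind (1) is still a natural one: remove noise with many short runs and bias with a few long ones. This can work if a seed that is lucky early tends to stay lucky. A model of independent queries cannot express such persistence. Real training exposes it at no extra training cost, because a run that reaches fidelity $f$ has passed through every lower fidelity.

Our first contribution is a separation (Theorem 4.2). On one class of learning curves, independent queries cost $\varepsilon^{-2-1/\alpha}$ per arm, while checkpoints reduce this to $\varepsilon^{-\max\{2,1/\alpha\}}$, with an extra squared logarithm at $\alpha=1/2$. We also find the exact exponent for every fixed number of checkpoints.

Our second contribution is the main theorem (Theorem 6.2), which replaces (1). It requires no assumption on how the checkpoints of a run depend on each other, and it adapts to that dependence. It contains the corrected independent-query bound as a special case. When increments are known to decay fast enough, it gives (1) with no $\log N$ factor.

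Our third contribution is a lower bound for each choice of costs, envelopes, increment variances and small gaps (Theorem 6.3). It covers algorithms that pause, resume and abandon runs adaptively.

Our fourth contribution concerns unknown $g$ and $\alpha$, which [1] lists as open problems. With a top fidelity and no envelope, Theorem 7.1 gives matching bounds for each individual law of the learning curves.

## 2 Related Work

**Multi-fidelity identification.** Multi-fidelity bandits go back to Kandasamy et al. [2], and fixed-confidence identification was studied in [3, 4]. The closest optimality result is that of Poiani et al. [5], who obtain the exact cost as $\delta\to0$ for exponential families. See [6] for a recent algorithm. These works use independent observations, and the product of a fidelity's price and an inverse squared gap already appears in [3, 4]. We do not claim that product form as new.

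**Correlated proxies.** Grover et al. [7] use partial feedback received before a pull completes. Ma et al. [8] learn the correlation of a single Gaussian proxy with known mean, and their bound carries a $\log N$ factor. Here there is a ladder of proxies, each has a price and an unknown mean, and their joint law is arbitrary.

**Multilevel estimation.** The telescoping estimator, its allocation for known variances and its three complexity regimes are due to Heinrich [9] and Giles [10]. Creutzig et al. [11] prove related lower bounds for quadrature. Choosing a sample size from a variance pilot follows Dagum et al. [12]. The estimator of Section 7 combines randomized truncation [13] with augmented inverse-probability weighting [14]. Sampling according to predicted uncertainty appears in [15].

**Elimination with costs.** We use median elimination [16], the round structure of [17], the parallel simulation device of [18], and dyadic grouping of heterogeneous arms as in [19]. Kanarios et al. [20] treat random costs as $\delta\to0$. For single-fidelity Gaussian arms, the recent proofs of the gap-entropy conjecture [21, 22] give a finer confidence factor than ours.

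**What is new here.** To our knowledge, the identification bounds for checkpointed runs are new, as are the checkpoint hierarchy and the instance-wise characterization. Two technical steps support them. The first is an elimination scheme that avoids $\log N$ although the cost of refining an estimate is unknown, random and may grow arbitrarily fast. The second is a martingale change of measure adapted to the algorithm's own early-stopping behavior.

## 3 Problem Setup and Preliminaries

There are $N\ge2$ arms $x\in\mathcal X$ with terminal means $\mu_x\in[0,1]$. We fix an optimal arm $x^*$ and write $\mu^*=\mu_{x^*}$. Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/16]$. The letters $c,C$ denote positive universal constants, and subscripts such as $C_\alpha$ show any dependence.

**Runs and costs.** We use a geometric fidelity grid, as [1] recommends. Level $l\ge0$ means fidelity $2^l$. A *run* of $x$ is a random sequence $(Y_0,Y_1,\dots)$ in $[0,1]$ with unknown law $P_x$, and different runs are independent.

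Advancing a run to level $l$ reveals $Y_l$ and costs $\kappa_xe_l$, where $e_0=1$ and $e_l=2^{l-1}$ for $l\ge1$. Reaching level $l$ therefore costs $\kappa_x2^l$ in total. An algorithm knows each $\kappa_x>0$ and may start, pause and resume runs freely.

**Bias.** Outside Section 7, we assume

$$0\le\mu_x-\mathbb EY_l\le g_x2^{-\alpha l}\tag{2}$$

with known $\alpha\in(0,1]$ and $g_x$. Here $g_x$ plays the role of the upper envelope $\hat g(s(x))$ that the analysis of CASH takes as given. The hard instances of Sections 4 and 6 also have nondecreasing mean curves. Since $[0,1]$-valued scores are $\frac14$-sub-Gaussian, they satisfy every hypothesis of [1].

**Increments.** Let $D_0=Y_0$ and $D_l=Y_l-Y_{l-1}$. A *profile* for $x$ is a nonincreasing sequence $\sigma_{x,l}\in[0,1]$ with $\operatorname{Var}D_l\le\sigma_{x,l}^2$. Every arm has one, for example $\sigma_{x,l}\equiv1$.

**Independent queries.** A query in the sense of [1] is a fresh run of which only the last score is read. Conversely, that oracle can simulate a run with independent coordinates at no more than twice the cost. Our upper bounds therefore hold for it too, with the profile of the simulated runs.

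**Objective and complexity terms.** An algorithm is *$(\varepsilon,\delta)$-correct* on an instance if, with probability at least $1-\delta$, it stops and returns $\hat x$ with $\mu_{\hat x}\ge\mu^*-\varepsilon$. Write $\mu_{-x}=\max_{y\ne x}\mu_y$ and define

$$\Delta_x=\max\{\varepsilon,|\mu_x-\mu_{-x}|\},\qquad F_x=\max\{1,(g_x/\Delta_x)^{1/\alpha}\},$$

$$\Gamma_x=\sum_{l:\,2^l\le F_x}2^{l/2}\sigma_{x,l},\qquad \Lambda_x=\ln\frac1\delta+\ln\ln\Big(16\min\Big\{\frac1{\Delta_x},\frac{\Delta_x}\varepsilon\Big\}\Big).$$

We have $\Lambda_x=O(\ln(1/\delta))$ whenever $\Delta_x=O(\varepsilon)$ or $\delta\le1/\ln(16/\Delta_x)$. Because profiles are nonincreasing, for $F,M\ge1$,

$$\sum_{2^l\le MF}2^{l/2}\sigma_{x,l}\le C\sqrt M\sum_{2^l\le F}2^{l/2}\sigma_{x,l}.\tag{3}$$

## 4 Why Independent Queries and Fixed Checkpoints Fail

**Change of measure.** All our lower bounds start from a standard argument [23]. Put $K=\frac14\ln(1/\delta)$, and let $\mathrm{Cost}_x$ be the expected cost spent on arm $x$.

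**Lemma 4.1.** *Fix an algorithm, an instance on which its expected cost is finite, and an arm $x$. One of the two half-lines $(\mu_{-x}+\varepsilon,\infty)$ and $(-\infty,\mu_{-x}-\varepsilon)$ has the following property. Replace $P_x$ by any law whose terminal mean lies in that half-line, and suppose the algorithm is $(\varepsilon,\delta)$-correct on the new instance. Then the original and new transcript laws $\mathbb P,\mathbb Q$ satisfy $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge K$ and $\mathrm{TV}(\mathbb P,\mathbb Q)\ge1/4$.*

*Proof.* If $\mathbb P(\hat x=x)\le1/2$, take the upper half-line, so that $\mathbb Q(\hat x=x)\ge1-\delta$. Otherwise take the lower one, so that $\mathbb Q(\hat x=x)\le\delta$. The two probabilities differ by at least $1/4$. Data processing gives $\mathrm{KL}\ge\frac12\ln\frac1{4\delta}\ge K$. ∎

The values $\mu_x\pm3\Delta_x$ lie in the two half-lines. By the chain rule, the transcript divergence is the expected sum of the conditional divergences of the observed scores. We bound these using

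$$\mathrm{KL}(P\|Q)\le\mathbb E_Pz^2\ \text{ if }\tfrac{dQ}{dP}=1+z,\ |z|\le\tfrac12;\qquad \mathrm{KL}(P\|Q)\le\ln\tfrac1p\ \text{ if }Q\ge pP.\tag{4}$$

**Two restricted classes of protocols.** Let $\mathcal S_\alpha$ consist of the instances with $\kappa_x=g_x=1$, nondecreasing mean curves and profile $2^{-\alpha l}$. A *$k$-checkpoint protocol* fixes $k$ levels for each arm in advance and reads its runs only at those levels. It is otherwise fully adaptive. The fixed-fidelity protocols of [1] have $k=1$. Let $S_k=\sum_{j=0}^{k-1}(2\alpha)^j$, so that $S_0=0$ and $S_{k+1}=1+2\alpha S_k$.

**Theorem 4.2 (Restricted protocols).** *Let $\varepsilon\le1/100$, and let an algorithm be $(\varepsilon,\delta)$-correct on $\mathcal S_\alpha$. On some instance of $\mathcal S_\alpha$ with one mean equal to $\frac12+\varepsilon$ and the others equal to $\frac12$, its expected cost is at least*

*(a) $c_\alpha N\varepsilon^{-2-1/\alpha}\ln(1/\delta)$, if it uses independent queries at arbitrary fidelities;*

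*(b) $c_\alpha N\varepsilon^{-2-1/(\alpha S_k)}\ln(1/\delta)$, if it is a $k$-checkpoint protocol.*

*Proof.* Let $t=3\varepsilon$, and let $L$ be the largest integer with $2^{-\alpha L}\ge8t$. Then $2^L\ge c_\alpha\varepsilon^{-1/\alpha}$.

(a) Give each arm the runs $Y_l=\mu_x+V-t\mathbf 1\{l<L\}$, where $V$ is uniform on $[-\frac14,\frac14]$. To alter an arm, replace $V$ at levels $l\ge L$ by its increasing transform $V'$ with density $2(1\pm48tv)$ on the same interval. Then $\mathbb EV'=\pm t$. The two distribution functions differ by at most $3t$, so $|V'-V|\le3t/2$. The altered instance is therefore in $\mathcal S_\alpha$.

Queries below level $L$ have divergence zero, and by (4) the others have divergence at most $48t^2$. Lemma 4.1 gives $\mathrm{Cost}_x\ge2^LK/(48t^2)$ for every arm.

(b) Let an arm's checkpoints be $l_1<\dots<l_k$. Set $l_{k+1}=\infty$, $q_1=0$, $q_{j+1}=l_j+1$ and $A=L/S_k$. Take the first $j$ with $l_j+1\ge2\alpha q_j+A$. Induction over the earlier indices gives $q:=q_j\le AS_{j-1}\le L$.

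Give the arm the runs

$$Y_l=\mu_x-t\mathbf 1\{l<q\}+w\xi\mathbf 1\{l\ge q\},\qquad w=2^{-\alpha q}/4\ge2t,$$

where $\xi$ is a uniform sign. Changing $\mathbb E\xi$ to $\pm t/w$ moves the terminal mean by $\pm t$ and stays in $\mathcal S_\alpha$. A run is informative only if it reaches $l_j$, and then contributes at most $t^2/w^2$. Hence $\mathrm{Cost}_x\ge2^{l_j}Kw^2/t^2\ge2^AK/(32t^2)$. If $l_j=\infty$, correctness at finite expected cost is impossible. ∎

Part (a) contradicts (1) by a polynomial factor as $\varepsilon\to0$. No change to the schedule of CASH can repair that bound.

## 5 TRACE: Telescoped Runs with Adaptive Cost-Aware Elimination

TRACE has two layers. *Probes* estimate one terminal mean with constant confidence. An elimination layer combines probes without knowing in advance what they cost.

**Estimating a telescoping sum.** Part (b) of the next lemma is the classical allocation of [10].

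**Lemma 5.1.** *Let $X_0,\dots,X_L$ take values in $[-1,1]$, and suppose a fresh sample of $X_l$ costs $2^l$. Let $v_l=\operatorname{Var}X_l$, $G=\sum_l\sqrt{2^lv_l}$ and $\rho\in(0,1]$. Then $\sum_l\mathbb EX_l$ can be estimated with mean squared error at most $\rho^2$, at expected cost at most*

*(a) $C(2^L/\rho+G^2/\rho^2)$, without knowing the $v_l$;*

*(b) $C(2^L+G^2/\rho^2)$, if the $v_l$ are replaced by known upper bounds.*

*Proof.* For (b), average $1+\lceil G\sqrt{2^{-l}v_l}/\rho^2\rceil$ samples of each $X_l$ and add the averages.

For (a), draw $p_l=\lceil7(4/3)^{L-l}/\rho\rceil$ pairs of samples of $X_l$. Let $\hat v_l$ be the average of $\frac12(X_l-X_l')^2$ over the pairs. Each term lies in $[0,2]$ and has mean $v_l$, hence variance at most $2v_l$. For $v_l>0$, Chebyshev's inequality gives $\mathbb P(\hat v_l<v_l/2)\le8/(p_lv_l)$.

Put $\hat G=\sum_l\sqrt{2^l\hat v_l}$, average

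$$n_l=p_l+\big\lceil4\hat G\sqrt{2^{-l}\hat v_l}/\rho^2\big\rceil$$

fresh samples of each $X_l$, and add the averages. Given the pilot, this estimate is unbiased with variance $\sum_lv_l/n_l$.

A level with $\hat v_l\ge v_l/2>0$ contributes at most $\rho^2\sqrt{2^l\hat v_l}/(2\hat G)$, so these levels total at most $\rho^2/2$. The remaining levels contribute in expectation at most

$$\sum_{l:\,v_l>0}\frac{v_l}{p_l}\cdot\frac8{p_lv_l}\le\frac{8\rho^2}{49}\cdot\frac{16}7<\frac{\rho^2}2.$$

The cost is at most $\sum_l2^l(3p_l+1)+4\hat G^2/\rho^2$. The sum is $O(2^L/\rho)$, and $\mathbb E\hat G^2\le G^2$ by Minkowski's inequality. ∎

**Probes.** Let $R=\lceil\log_2(1/\varepsilon)\rceil$ and $a_r=2^{-r}/50$ for $1\le r\le R$. An *$(x,r)$-probe* is any routine that uses one or more fresh runs of $x$ and returns $Z$ with

$$\mathbb P(|Z-\mu_x|>a_r)\le1/100.$$

Our default probe takes the least level $L_{x,r}\ge0$ with $g_x2^{-\alpha L_{x,r}}\le a_r/2$. It applies Lemma 5.1 to $D_0,\dots,D_{L_{x,r}}$ with $\rho=a_r/20$, drawing each sample from a separate run. It is a probe by (2) and Chebyshev's inequality.

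**Time-sharing.** We treat cost as time that can be divided among processes. A process performs a training step once it has received enough time to pay for it, so actual cost never exceeds elapsed time. To *race* processes $i=1,2,\dots$ means to give process $i$ the share $2^{-i}$ of the time.

Suppose the processes are independent, and process $i$ reaches some goal within its own time $iT$ with probability at least $3/4$. Then the race reaches the goal in expected time at most

$$\sum_{i\ge1}4^{1-i}\,2^i\,iT=8T.\tag{5}$$

**Monitors.** We now describe a base procedure with risk $\delta'\le1/8$. Set

$$\delta_r=\frac{\delta'}{20\min\{r,R+1-r\}^2},\qquad k_r=\lceil200\ln(1/\delta_r)\rceil,$$

so that $5\sum_r\delta_r\le\delta'$.

Each arm $x$ has a *monitor*, which is a race. Its process $i$ goes through $r=1,\dots,R$. At stage $r$ it makes $ik_r$ independent $(x,r)$-probes and announces their median plus $a_r$. By Hoeffding's inequality, this announcement lies in $[\mu_x,\mu_x+2a_r]$ except with probability $\delta_r^i$.

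**Rounds.** Initially all arms are active, the *bar* is $b_0=0$, and the incumbent $y_0$ is arbitrary. Round $r=1,\dots,R$ has four steps.

1. *Pricing.* For each active $x$ in turn, make $k_r$ independent $(x,r)$-probes, and let $B_x$ be $20$ times their average cost. While pricing $x$, give an equal amount of time to the monitor of $x$, and the same amount again to the monitor of some other currently active arm.

2. *Capping.* Let $\psi(z)$ be $2^{r-1}(z-b_{r-1})$ clipped to $[0,1]$. A *pull* of $x$ starts an $(x,r)$-probe. If its cost would exceed $B_x$, the pull aborts and returns $0$. Otherwise it returns a Bernoulli variable with mean $\psi(Z)$. Let $q_x$ be the mean of a pull.

3. *Selection.* Group the active arms by $\lceil\log_2B_x\rceil$, and number the nonempty groups $j=1,2,\dots$ starting from the most expensive. Run median elimination on the pulls of each group, with accuracy $0.05$ and risk $\delta_r$. Pull the winner of group $j$ another $\lceil200\ln(2^{j+1}/\delta_r)\rceil$ times. Let $y$ be the winner with the largest average over these extra pulls, and let $\hat q$ be that average.

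4. *Update.* If $\hat q>0.07$, set $b_r=b_{r-1}+2^{1-r}(\hat q-0.07)$ and $y_r=y$. Otherwise set $b_r=b_{r-1}$ and $y_r=y_{r-1}$.

We use the following guarantee from [16]. On $n$ Bernoulli arms, median elimination with these parameters makes at most $Cn\ln(1/\delta_r)$ pulls. With probability at least $1-\delta_r$, it returns an arm whose mean is within $0.05$ of the best.

**Elimination and termination.** An arm is deleted as soon as any announcement made so far by its monitor is strictly below the current bar. Its pricing is then abandoned. Deletions are processed one at a time. If only one arm remains, the base procedure returns it. Otherwise it returns $y_R$ after round $R$.

TRACE races independent base procedures with risks $\delta'=\delta^i/2$, $i\ge1$, and returns the first answer.

## 6 Main Upper Bounds and Near-Minimax Optimality

We first analyze the elimination layer for arbitrary probes. Let $r_x=\min\{R,\lceil\log_2(2/\Delta_x)\rceil\}$, so that $2^{r_x}\le4/\Delta_x$.

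**Proposition 6.1.** *Suppose each $(x,r)$-probe has expected cost at most $h_{x,r}<\infty$. Without knowing these numbers, TRACE is $(\varepsilon,\delta)$-correct and satisfies*

$$\mathbb E[\mathrm{Cost}]\le C\sum_x\Lambda_x\sum_{r\le r_x}(1+r_x-r)\,h_{x,r}.$$

*In particular, if $h_{x,r}\le2^{r-r_x}H_x$ for all $r\le r_x$, the expected cost is at most $C\sum_xH_x\Lambda_x$.*

**Proof of correctness.** Consider one base procedure. Let $\mathcal E$ be the event that the monitor of $x^*$ never announces a value below $\mu^*$, and that the following hold whenever the corresponding step is completed:

- (i) a probe of $x^*$ exceeds the cap $B_{x^*}$ with probability at most $0.1$;
- (ii) $|\hat q-q_y|\le0.05$, and $\hat q\ge q_{x^*}-0.1$ if $x^*$ is active.

The monitor condition fails with probability at most $\sum_{r,i}\delta_r^i\le2\sum_r\delta_r$.

For (i), let $u$ be the least number that the probe's cost exceeds with probability at most $0.1$. The cost is at least $u$ with probability at least $0.1$. By Hoeffding's inequality, except with probability $e^{-k_r/200}\le\delta_r$, at least $k_r/20$ of the pricing probes cost at least $u$. In that case $B_{x^*}\ge u$.

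For (ii), median elimination needs to succeed only in the group of $x^*$. The average for group $j$ is accurate to $0.05$ except with probability $2^{-j}\delta_r$. So (ii) fails with probability at most $2\delta_r$ in round $r$. Altogether $\mathbb P(\mathcal E)\ge1-\delta'$.

We claim that on $\mathcal E$ the arm $x^*$ stays active and

$$b_r\le\mu_{y_r}\le\mu^*\le b_r+2^{-r}.\tag{6}$$

This holds for $r=0$. Assume it for $r-1$. Then $x^*$ is not deleted while the bar equals $b_{r-1}$, and $\psi(\mu^*)=2^{r-1}(\mu^*-b_{r-1})$. Since $2^{r-1}a_r=0.01$, the probe guarantee and (i) give

$$q_x\le\psi(\mu_x)+0.02\ \text{ for every active }x,\qquad q_{x^*}\ge\psi(\mu^*)-0.12.$$

With (ii), these yield $\psi(\mu_y)\ge\hat q-0.07$ and $\psi(\mu^*)\le\hat q+0.22$. The first inequality gives $\mu_y\ge b_r$ whenever the bar is raised. The second gives $\mu^*-b_r\le0.29\cdot2^{1-r}<2^{-r}$. This proves (6).

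On $\mathcal E$, the answer is therefore $x^*$ or an arm within $2^{-R}\le\varepsilon$ of it. The risks of the raced procedures sum to at most $\delta$. Termination follows from the cost bound, which we prove next.

**Proof of the cost bound.** In one base procedure, the monitors use twice the pricing time. Caps within a group differ by at most a factor $2$, and the caps in group $j$ are at most $2^{2-j}\max_xB_x$. Selection in round $r$ thus costs at most $Ck_r\sum_xB_x$, which is a constant times that round's pricing time. It suffices to bound the pricing time.

Let $Q_x=\sum_{r\le r_x}k_rh_{x,r}$. Pricing $x$ in rounds $r\le r_x$ takes expected time at most $Q_x$.

For the later rounds, take $x\ne x^*$ with $r_x<R$. Then $\Delta_x=\mu^*-\mu_x$ and $2^{-r_x}\le\Delta_x/2$. Let $T_x$ be the time its monitor would need, if run alone, to announce a value at most $\mu_x+2a_{r_x}$. By Markov's inequality, process $i$ does so within its own time $8iQ_x$ with probability at least $1-\frac18-\delta_{r_x}^i\ge\frac34$. Hence (5) gives $\mathbb ET_x\le64Q_x$.

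On $\mathcal E$, after round $r_x$ the bar is at least $\mu_x+\Delta_x/2>\mu_x+2a_{r_x}$. From then on, $x$ cannot remain active once its monitor has received time $T_x$. Pricing $x$ is matched by time on that monitor, so pricing $x$ after round $r_x$ takes time at most $T_x$.

Finally, $r_{x^*}=\max_{x\ne x^*}r_x$. Any pricing of $x^*$ after that round is matched by time on the monitors of other active arms. On $\mathcal E$, it takes time at most $\sum_{x\ne x^*}T_x$.

Thus, on $\mathcal E$, the running time is bounded by a variable with mean at most $C\sum_xQ_x$. By Markov's inequality, the base procedure stops within time $8C\sum_xQ_x$ with probability at least $3/4$.

For $r\le r_x$ we have

$$\min\{r,R+1-r\}\le(1+r_x-r)\min\{r_x,R+1-r_x\},$$

and the last minimum is at most $\log_2(4\min\{1/\Delta_x,\Delta_x/\varepsilon\})$. At risk $\delta^i/2$ this gives $k_r\le Ci(1+r_x-r)\Lambda_x$. Applying (5) to the outer race completes the proof. ∎

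**The main theorem.**

**Theorem 6.2 (Cost of checkpointed evaluation).** *Assume (2).*

*(a) Given no information about the profiles, TRACE is $(\varepsilon,\delta)$-correct. For every choice of profiles that the instance obeys,*

$$\mathbb E[\mathrm{Cost}]\le C_\alpha\sum_x\kappa_x\Big(\frac{F_x}{\Delta_x}+\frac{\Gamma_x^2}{\Delta_x^2}\Big)\Lambda_x.$$

*(b) Given valid profiles, TRACE is $(\varepsilon,\delta)$-correct. If all $g_x\ge1$, then*

$$\mathbb E[\mathrm{Cost}]\le C_\alpha\sum_x\kappa_x\Big(F_x+\frac{\Gamma_x^2}{\Delta_x^2}\Big)\Lambda_x.$$

*For an arm with $g_x<1$, add $\ln^2(2/\Delta_x)$ inside its bracket.*

*Proof.* For $r\le r_x$ we have $a_r\ge2^{r_x-r}\Delta_x/200$. Since $1/\alpha\ge1$,

$$2^{L_{x,r}}\le\max\{1,\,2(2g_x/a_r)^{1/\alpha}\}\le1+C_\alpha2^{r-r_x}F_x,$$

and the term $1$ can be omitted when $g_x\ge1$. By (3), the quantity $G$ in Lemma 5.1 is at most $C_\alpha\Gamma_x$.

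Each part of that lemma now gives $h_{x,r}\le C_\alpha2^{r-r_x}H_x$, where $H_x$ is $\kappa_x$ times the corresponding displayed bracket. Apply Proposition 6.1. In part (b) with $g_x<1$, there is an extra $C\kappa_x$ per probe, which contributes at most $C\kappa_xr_x^2\Lambda_x$. ∎

**Near-minimax optimality.**

**Theorem 6.3 (Lower bound).** *Fix any $\kappa_x$, $g_x$ and profiles, and any means $\mu_x\in[0.4,0.6]$ with all $\Delta_x\le1/50$. There is an instance with these parameters and nondecreasing mean curves on which the following hold.*

*(a) Every algorithm that is $(\varepsilon,\delta)$-correct for all nondecreasing mean curves satisfying (2) has*

$$\mathbb E[\mathrm{Cost}]\ge c_\alpha\sum_x\kappa_x\Big(\frac{F_x}{\Delta_x}+\frac{\Gamma_x^2}{\Delta_x^2}\Big)\ln\frac1\delta.$$

*(b) If correctness is required only when the given profiles also hold, then*

$$\mathbb E[\mathrm{Cost}]\ge c_\alpha\sum_x\kappa_x\Big(F_x+\frac{\Gamma_x^2}{\Delta_x^2}\ln\frac1\delta\Big).$$

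*Proof.* Fix $x$, write $\sigma_l=\sigma_{x,l}$, and put $t=3\Delta_x\le0.06$. Let $L$ be the largest level with $g_x2^{-\alpha L}\ge3t$, or $0$ if there is none. Then $2^L\le F_x\le C_\alpha2^L$.

*Noise amplitudes.* Let $l_0\ge0$ be the least index with $\sum_{l=l_0}^L\sigma_l\le2$. Set $w_l=\sigma_l/16$ for $l_0\le l\le L$ and $w_l=0$ otherwise. Then $\sum_lw_l\le1/8$. Let $G=\sum_l2^{l/2}w_l$.

If $l_0>0$, then $\sum_{l=l_0}^L\sigma_l>1$, so $16G\ge2^{l_0/2}$. Also $\sum_{l<l_0}2^{l/2}\sigma_l\le3\cdot2^{l_0/2}$. In all cases $\sum_{l\le L}2^{l/2}\sigma_l\le64G$, and (3) gives $G\ge c_\alpha\Gamma_x$.

*The instance.* Put $\tau_l=t2^{l/2}w_l/G$, so that $\sum_l\tau_l=t$. If $G=0$, put $\tau_l=0$ instead. With independent uniform signs $\xi_j$, let

$$Y_l=\mu_x-t\mathbf 1\{l<L\}-\sum_{j>l}\tau_j+\sum_{j\le l}w_j\xi_j.$$

Each alternative below keeps the increments independent. It changes either every $\mathbb ED_l$ by $\pm\tau_l$, or $\mathbb ED_L$ alone by $\pm t$, with the sign supplied by Lemma 4.1. Mean curves therefore remain nondecreasing. The bias is at most $3t$ below level $L$ and zero from $L$ on, so (2) holds. All scores lie in $[\mu_x-2t-\frac14,\ \mu_x+\frac14]\subset[0,1]$.

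*A spread-out shift.* Suppose $G>0$. For each level with $w_l>0$, let $u_l=\tau_l/w_l=t2^{l/2}/G$.

- If $u_l\le1/2$, change $\mathbb E\xi_l$ to $\pm u_l$.
- Otherwise let $p_l=1/(8u_l^2)<1/2$, and add $\pm\tau_l/(1-p_l)$ to $D_l$ with probability $1-p_l$, independently. This adds at most $w_l^2/4$ to its variance.

The profile remains valid in both cases. By (4), the divergence at level $l$ is at most $8u_l^2=8t^22^l/G^2$. Advancing to that level costs at least $\kappa_x2^{l-1}$, so

$$\mathrm{Cost}_x\ge\kappa_xKG^2/(16t^2).\tag{7}$$

*A late deterministic shift.* Add $\pm t$ to $D_L$, which preserves the profile. The two transcripts can be coupled to agree until a run of $x$ reaches level $L$. By Lemma 4.1, that happens with probability at least $1/4$. Thus $\mathrm{Cost}_x\ge\kappa_x2^L/4$. Averaging with (7) and summing over arms proves (b).

*A rare late jump.* With probability $8t\le1/2$, add $\pm1/8$ to $D_L$. This may violate the profile, which is permitted in (a). By (4), each run reaching $L$ contributes at most $-\ln(1-8t)\le16t$. Thus $\mathrm{Cost}_x\ge\kappa_x2^LK/(16t)$. Together with (7), this proves (a). ∎

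**When the costs add.** Summing the geometric series in $\Gamma_x$ gives the following.

**Corollary 6.4.** *Let $g_x=1$, and let the known profile be $\sigma2^{-\beta l}$ for fixed $\sigma\in(0,1]$ and $\beta\ge0$. The bracket in Theorem 6.2(b) has order*

$$\Delta_x^{-1/\alpha}+\frac{\sigma^2}{\Delta_x^2}\times\begin{cases}\Delta_x^{-(1-2\beta)/\alpha},&\beta<1/2,\\ \ln^2(2/\Delta_x),&\beta=1/2,\\ 1,&\beta>1/2.\end{cases}$$

*By Theorems 6.2 and 6.3, the additive per-arm rate $\Delta_x^{-1/\alpha}+\sigma^2/\Delta_x^2$ is attainable up to logarithms if and only if $\beta\ge\min\{\alpha,1/2\}$.*

Three natural situations give such profiles, up to constant factors.

- *Only the assumptions of [1].* Here $\operatorname{Var}D_l\le4\sigma^2$, so $\beta=0$. The rate is the product $F_x(1+\sigma^2/\Delta_x^2)$.
- *Nondecreasing runs*, as when the score is that of the best checkpoint so far. For $l\ge1$, $\operatorname{Var}D_l\le\mathbb ED_l\le2^{-\alpha(l-1)}$, so $\beta=\alpha/2$. For $\alpha<1$, Theorem 6.2(a) gives $F_x/\Delta_x$ with no side information.
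- *An envelope that holds seed by seed*, meaning $\|Y_\infty-Y_l\|_2\le2^{-\alpha l}$ for the converged score $Y_\infty$. Then $\beta=\alpha$, and the additive rate holds.

**The checkpoint hierarchy is tight.** The bound in Theorem 4.2(b) is attained up to a factor $C_{\alpha,k}$. Put $L=L_{x,R}$, $A=L/S_k$ and $l_j=\lceil AS_j\rceil$ for $0\le j\le k$. Write $Y_L$ as $Y_{l_1}$ plus the differences $Y_{l_j}-Y_{l_{j-1}}$, $2\le j\le k$.

On $\mathcal S_\alpha$, the $j$th term has variance at most $v_j=C_\alpha2^{-2\alpha l_{j-1}}$, and $2^{l_j}v_j\le2C_\alpha2^A$. Averaging $\lceil400kv_j/a_r^2\rceil$ samples of each term gives a probe of cost at most $C_{\alpha,k}(2^L+2^A4^r)$. Proposition 6.1 then bounds the cost on instances with all $\Delta_x=\varepsilon$ by

$$C_{\alpha,k}N(R^22^L+2^A\varepsilon^{-2})\ln\frac1\delta\le C'_{\alpha,k}N\varepsilon^{-2-1/(\alpha S_k)}\ln\frac1\delta.$$

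The last step uses $1/\alpha<2+1/(\alpha S_k)$, which is equivalent to $S_k<S_{k+1}$. The exponents decrease strictly to $\max\{2,1/\alpha\}$, so no fixed number of checkpoints achieves the additive rate.

## 7 Instantiation Without a Bias Envelope

Suppose now that training ends at a level $L$, with $F=2^L$ and $\mu_x=\mathbb EY_L$. We drop (2) and allow every law on $[0,1]^{L+1}$. Call an algorithm *sound* if it is $(\varepsilon,\delta)$-correct on all such instances.

**The complexity of one learning curve.** Let

$$d_l=\mathbb E[Y_L\mid Y_{\le l}]-\mathbb E[Y_L\mid Y_{<l}]$$

be the revision that checkpoint $l$ makes to the best forecast of the final score. A *continuation rule* is a sequence $1=\pi_0\ge\pi_1\ge\dots\ge\pi_L>0$ in which $\pi_l$ is a Borel function of $Y_{<l}$. Define

$$e(\pi)=\mathbb E\sum_le_l\pi_l,\qquad V(\pi)=\mathbb E\sum_l\frac{d_l^2}{\pi_l},\qquad \Psi_x=\inf_\pi e(\pi)V(\pi),$$

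$$H_x^\star=\kappa_x\Big(\frac F{\Delta_x}+\frac{\Psi_x}{\Delta_x^2}\Big).$$

If $Y_0$ determines $Y_L$, then $\Psi_x=\operatorname{Var}Y_L$. If the checkpoints are independent, then $\Psi_x=F\operatorname{Var}Y_L$.

**Theorem 7.1 (Instance-wise cost).**

*(a) Let $\varepsilon\le1/20$. On every instance with means in $[\frac14,\frac34]$, every sound algorithm has expected cost at least $c\sum_xH_x^\star\ln(1/\delta)$.*

*(b) For every instance, some sound algorithm has expected cost at most $C\sum_xH_x^\star\Lambda_x$ on it.*

*(c) One sound algorithm, given no information about the laws, satisfies on every instance*

$$\limsup_{\delta\to0}\frac{\mathbb E[\mathrm{Cost}]}{\ln(1/\delta)}\le C\sum_xH_x^\star.$$

Both directions use summation by parts. If $z_{-1},\dots,z_k\in[0,1]$ and $0=\omega_{-1}\le\omega_0\le\dots\le\omega_k$, then

$$\Big|\sum_{l=0}^k\omega_l(z_l-z_{l-1})\Big|=\Big|\sum_{l=0}^k(\omega_l-\omega_{l-1})(z_k-z_{l-1})\Big|\le\omega_k.\tag{8}$$

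**Proof of (a).** Assume the expected cost is finite, and fix $x$. Choose $\mu'=\mu_{-x}\pm2\varepsilon$ in the half-line given by Lemma 4.1. Then $\mu'\in[0.15,0.85]$ and $t:=|\mu'-\mu_x|\le3\Delta_x$. Also $t>0$, since otherwise $P_x$ itself would contradict the lemma.

*Rare jumps.* If $\mu'>\mu_x$, replace $Y_L$ by $1$ with probability $t/(1-\mu_x)$. The new mean is $\mu'$. By (4), each completed run contributes at most $\ln\frac{1-\mu_x}{1-\mu'}\le7t$. If $\mu'<\mu_x$, replace $Y_L$ by $0$ in the symmetric way. In both cases

$$\mathrm{Cost}_x\ge\kappa_xFK/(7t).\tag{9}$$

*The algorithm's continuation rule.* Draw all runs in advance. Whether the $i$th run of $x$ reaches level $l$ is determined by its scores before $l$ and by randomness independent of that run. Fix those scores at $h$, take the probability of reaching $l$ over the other randomness, and sum over $i$. Call the result $n_l(h)$, and abbreviate $n_l=n_l(Y_{<l})$.

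Then $n_0$ is a finite constant, $n_0\ge n_1\ge\dots\ge n_L$, and $\mathrm{Cost}_x=\kappa_x\mathbb E\sum_le_ln_l$. If $P_x$ is replaced by $Q$, the transcript divergence is

$$\sum_l\mathbb E\Big[n_l\,\mathrm{KL}\big(P_x(Y_l\in\cdot\mid Y_{<l})\,\big\|\,Q(Y_l\in\cdot\mid Y_{<l})\big)\Big].\tag{10}$$

*A martingale tilt.* Define

$$\nu_l=\frac{n_l}K+\frac1t,\qquad M_k=\sum_{l\le k}\frac{d_l}{\nu_l},\qquad v=\mathbb E\sum_l\frac{d_l^2}{\nu_l}.$$

The process $M$ is a centered martingale, with $M_{-1}=0$. Since $1/\nu_l$ is nondecreasing and at most $t$, (8) gives $|M_k|\le t$.

We claim that $v\le16t^2$. Suppose not, and put $\lambda=(\mu'-\mu_x)/v$. Then $|\lambda M_k|<1/16$, so $dQ=(1+\lambda M_L)\,dP_x$ is a probability law. By orthogonality of martingale increments,

$$\mathbb E_QY_L=\mu_x+\lambda v=\mu'.$$

The conditional density ratio at level $l$ is $1+z_l$, where

$$z_l=\frac{\lambda d_l}{\nu_l(1+\lambda M_{l-1})},\qquad |z_l|\le\frac{2|\lambda d_l|}{\nu_l}\le\frac18.$$

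By (4) and $n_l\le K\nu_l$, the divergence (10) is at most $4\lambda^2Kv=4Kt^2/v<K$. This contradicts Lemma 4.1 and proves the claim.

The sequence $\nu_l/\nu_0$ is a continuation rule. The claim and (9) therefore give

$$\Psi_x\le v\,\mathbb E\sum_le_l\nu_l\le16t^2\Big(\frac{\mathrm{Cost}_x}{\kappa_xK}+\frac Ft\Big)\le\frac{128\,t^2\,\mathrm{Cost}_x}{\kappa_xK}.$$

Combine this with (9), use $t\le3\Delta_x$, and sum over arms. ∎

**Proof of (b).** A *plan* consists of a continuation rule $\pi$, a constant $p>0$ with $\pi_L\ge p$, and forecasts $\phi_{-1},\dots,\phi_L\in[0,1]$. Here $\phi_{-1}$ is constant, $\phi_l$ is a Borel function of $Y_{\le l}$, and $\phi_L=Y_L$.

Draw $U$ uniformly from $[0,1]$, advance a run to each level $l$ with $U\le\pi_l$, and report

$$W=\phi_{-1}+\sum_l\frac{\mathbf 1\{U\le\pi_l\}}{\pi_l}(\phi_l-\phi_{l-1}).$$

This costs $\kappa_xe(\pi)$ in expectation. Under every law, $\mathbb E[W\mid Y]=Y_L$, and (8) gives $|W|\le2/p$.

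Apply Lemma 5.1(a) to the single variable $pW/2$ with accuracy $p\rho/2$, where $\rho=a_r/10$, and rescale. The result is a valid $(x,r)$-probe under every law. Its expected cost is at most $C\kappa_xJ_\rho$, where

$$J_\rho=e(\pi)\Big(\frac1{p\rho}+\frac{\operatorname{Var}W}{\rho^2}\Big).$$

Given a rule $\pi$, put $p=e(\pi)/F$ and $\pi_l'=\max\{\pi_l,p\}$. Then $e(\pi')\le2e(\pi)$ and $V(\pi')\le V(\pi)$. Use $\pi'$ with the forecasts $\phi_l=\mathbb E[Y_L\mid Y_{\le l}]$. For $j<l$, the cross term in $\operatorname{Var}W$ is $\mathbb E[d_jd_l/\pi_j']=0$, so $\operatorname{Var}W=V(\pi')$. Hence

$$\inf_{\text{plans}}J_\rho\le2\big(F/\rho+\Psi_x/\rho^2\big).\tag{11}$$

For each $(x,r)$, choose a plan within a factor $2$ of this infimum. Then $h_{x,r}\le C2^{r-r_x}H_x^\star$ for $r\le r_x$, and Proposition 6.1 applies. ∎

**Proof of (c).** Enumerate the plans in which $p$ is rational and all functions other than $\phi_L$ are rational-valued step functions on a dyadic grid. Begin the list with a plan having $p=1$.

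Every plan is a limit in probability of listed plans, with converging floors $p$. To see this, approximate each function, clip it to its range, and take running minima of the $\pi_l$. By bounded convergence, $e(\pi)$ and $\mathbb EW^2$ converge as well. So the infimum in (11) is unchanged when restricted to the list.

Draw $n=\lceil\sqrt{\ln(1/\delta)}\rceil$ complete runs of each arm, at cost $o(\ln(1/\delta))$. Consider those of the first $n$ plans that have $p\ge n^{-1/8}$. Estimate their values $J_\rho$ from the sample means of $\sum_le_l\pi_l$, $\mathbb E[W^2\mid Y]$ and $Y_L$. These are known functions of a complete run, bounded by $F$, $4n^{1/4}$ and $1$.

By Hoeffding's inequality and a union bound, the expected maximal error in $J_\rho$ is $O(n^{-1/4}\sqrt{\ln n})$ for fixed $F$ and $\rho$. The expected value of $J_\rho$ at the empirical minimizer therefore tends to the infimum.

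Run TRACE on fresh runs with the selected plans. It is sound whichever plans were selected. Conditionally on the preliminary runs, Proposition 6.1 gives a bound linear in the finitely many $h_{x,r}$. Take expectations, and use (11) and $\Lambda_x/\ln(1/\delta)\to1$. ∎

## 8 Discussion, Limitations, and Extensions

**Where the savings come from.** The polynomial gains require dependence between checkpoints of the same run. For an oracle that returns only independent scores, Theorem 4.2(a) rules them out. We do not improve the asymptotic constant of [5] in its own model.

**Remaining gaps.** Theorems 6.2(a) and 6.3(a) differ only by a constant depending on $\alpha$ and the iterated logarithm in $\Lambda_x$. With known profiles and $g_x\ge1$, the lower bound also lacks the confidence factor on $F_x$. This matters only when $\Gamma_x^2/\Delta_x^2$ is much smaller than $F_x$.

**Instance-wise optimality with an envelope.** Theorem 6.3 is a worst case over curves with given gaps and profiles. Theorem 7.1 treats individual laws, but its algorithms may not assume an envelope or one-sided bias, and part (c) is asymptotic. An explicit instance-wise formula that also exploits (2) remains open.

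**Practice.** The constants are not optimized, and we report no experiments. Benchmarks that store learning curves for several seeds would allow the profile to be measured, which would show which regime of Corollary 6.4 applies.

## 9 Conclusion

The cost of multi-fidelity evaluation depends on how noise persists along a training run, as well as on how bias decays. With independent queries, the costs of bias and noise multiply. With checkpoints, the cost per arm is $F/\Delta+\Gamma^2/\Delta^2$, and it falls to $F+\Gamma^2/\Delta^2$ when the increment variances are bounded in advance. For increments that decay like $f^{-\beta}$, the additive rate proposed in [1] is attainable, up to logarithms, exactly when $\beta\ge\min\{\alpha,1/2\}$.
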